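# Repeating the greedy step in mobile multi-agent sensing: exact worst-case losses

Claude

*Autonomous unpublished manuscript*

*Keywords:* Multi-agent systems; Submodular functions; Greedy algorithms; Repeated planning

## Abstract

In the mobile multi-agent sensing problem, each of $M$ agents moves a bounded distance to maximize the expected number of detected events. The global and sequential greedy algorithms both guarantee half of the optimum in one period. We ask what happens when they are rerun for $T$ periods in an unchanging environment. Let $r=\lceil T/2\rceil$. We prove that the worst-case factor by which the objective falls is exactly $\min\{M,2^r\}$ for the global algorithm, and exactly $\sum_{k<M}\binom rk$ for the sequential algorithm with a fixed order. Both worst cases are approached by heterogeneous Elfes sensors in the plane, however ties are broken. If the order may change, the factor is at most an $M$-step Fibonacci number, which is tight for general coverage functions with reversible moves. Identical sensors that can travel one sensing diameter per period lose a factor $O(T^2)$ for fixed sensing and travel parameters. Finally, we consider deterministic rules that move the agents one at a time, do not know the travel limits of later agents, and never lower the objective. Their best one-period approximation ratio is exactly $(3-\sqrt5)/2$.

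## 1. Introduction

Mobile sensors are useful because they can be repositioned many times. A simple way to operate them is to solve a placement problem at the start of each period, move the agents, and solve it again from the new locations. Each plan then determines which locations will be available for the next one.

Lee et al. (2021) formulated one such period as the mobile multi-agent sensing problem. Their agents differ in allowable travel distance, sensing radius and decay factor. They compared two algorithms. The global greedy algorithm repeatedly selects the best strategy among all undecided agents, whereas the sequential greedy algorithm lets the agents decide in a prescribed order. The two have the same worst-case ratio, $1/2$. In the experiments of Lee et al. they had nearly the same quality, and the sequential algorithm was much faster.

In this paper, we ask how much a team can lose by running these algorithms in every period, compared with never moving at all. Nodes and event probabilities stay fixed, so any loss is caused by the algorithm. A loss is possible because an early agent ignores the nodes that later agents already monitor. It can take over those nodes and abandon its own, which may then fall out of reach.

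We determine the worst-case loss of the global algorithm and of the fixed-order sequential algorithm for every $M$ and $T$. The global algorithm never loses more than a factor $M$. The sequential algorithm can lose a factor $\Theta(T^{M-1})$ for fixed $M$, which is unbounded already for two agents. Drawing a new random order in each period does not prevent an unbounded loss. Table 1 evaluates our formulas for twenty periods.

**Table 1.** Worst-case ratio of the initial value to the value after $T=20$ periods. The last column refers to the general model of Section 2.

| $M$ | Global | Sequential, fixed order | Sequential, changing orders |
|---|---|---|---|
| 2 | 2 | 11 | 144 |
| 3 | 3 | 56 | 504 |
| 5 | 5 | 386 | 912 |
| 10 | 10 | 1023 | 1023 |

The upper bounds follow from one recursion. Most of the work lies in matching them in the plane, where every agent may choose any point of a disk. Our planar constructions use very different sensing radii, and we complement them with a quadratic bound for identical, sufficiently mobile sensors. We then find the best ratio available to a deterministic one-pass rule that never loses value.

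### 1.1. Related work

The ratio $1/2$ for both algorithms is due to Fisher et al. (1978). Conforti and Cornuéjols (1984) refined the greedy analysis through curvature, and Lee et al. (2021) gave further instance-dependent ratios. These results concern fixed strategy sets. Applying the ratio $1/2$ in each period bounds the loss by $2^T$ and does not distinguish the two algorithms.

Rezazadeh and Kia (2019) run the sequential greedy algorithm in a receding horizon scheme for persistent monitoring. Their rewards vary with time, and their guarantee applies to each planning horizon separately. Zivan et al. (2015) study local search for sensing agents whose available locations change as they move. We know of no earlier determination of the loss accumulated by repeated greedy planning.

Repeated decisions with fixed strategy sets have been studied as best-response dynamics. Mirrokni and Vetta (2004) showed that one round of best responses from an arbitrary state of a basic-utility game achieves $1/3$ of the optimum. With the team objective as the common utility, such a round never lowers the objective. Konda et al. (2024) analyze several rounds started from the empty allocation.

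Section 4 raises the ratio $1/3$ to $0.381\ldots$ by changing the rule, and proves that this is optimal in its class. The rule uses threshold swapping, as in Chakrabarti and Kale (2015). Dütting et al. (2024) used a golden-ratio threshold, with the same balancing identity, for consistent maximization under a cardinality constraint. Our contributions in that section are the one-pass guarantee from an arbitrary configuration and the matching impossibility result.

Section 2 defines the repeated problem. Section 3 proves the loss bounds, Section 4 presents the rule without loss, and Section 5 concludes.

## 2. Problem statement

We use the model of Lee et al. (2021). There are agents $A=\{1,\dots,M\}$ and a finite set $B$ of nodes. Node $j$ has location $o_j\in\mathbb R^2$ and weight $E_j>0$. Scaling all weights changes none of our ratios, so they can always be turned into probabilities. Agent $i$ has allowable distance $AL_i$, sensing radius $\delta_i$ and decay factor $\lambda_i$, all positive.

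A strategy $x=(i,l)$ places agent $i$ at $l$. It *senses* node $j$ if $\|l-o_j\|\le\delta_i$. In that case the detection probability is $p(x,j)=\exp(-\lambda_i\|l-o_j\|)$, and otherwise it is zero. The objective

$$f(S)=\sum_{j\in B}E_j\Big(1-\prod_{x\in S}(1-p(x,j))\Big)$$

is normalized, monotone and submodular. We call $\rho_x(S)=f(S\cup\{x\})-f(S)$ the *gain* of $x$.

A *configuration* contains one strategy for each agent. The initial configuration is $S^0$. In period $t$, agent $i$ may choose any location within distance $AL_i$ of its location in $S^{t-1}$. Both algorithms build $S^t$ from the empty set.

**Algorithm 1 (global greedy).** While some agent is undecided, add a strategy of maximum gain among the available strategies of all undecided agents.

**Algorithm 2 (sequential greedy).** For each agent in a prescribed order, add an available strategy of that agent with maximum gain.

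The maxima exist because gains are upper semicontinuous in the location. Ties are broken arbitrarily.

**Definition 1.** The *loss factor* for $M$ agents and $T\ge1$ periods is the supremum of $f(S^0)/f(S^T)$ over all instances with $f(S^0)>0$ and all executions. Throughout, $r=\lceil T/2\rceil$.

We also consider a *general model*. There, each agent has a finite undirected graph of strategies and may stay or cross one edge in each period. The objective is any normalized monotone submodular function. The upper bounds in Theorems 1–3 hold in both models.

## 3. Loss factors of the greedy algorithms

### 3.1. Two lemmas

Since moves are reversible, an agent can return to where it was two periods ago. The first lemma combines this observation with the classical greedy argument. For $D\subseteq A$, let $S_D$ consist of the strategies in $S$ of the agents in $D$.

**Lemma 1.** *Let $S=S^t$ be produced by either algorithm, and let $C=S^{t-1}$ or, if $t\ge2$, $C=S^{t-2}$. Let $S_{<i}$ consist of the strategies selected before that of agent $i$ in period $t$, and let $g_i$ be the gain of agent $i$. If $z$ is the last agent of $D$ to decide, then*

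$$f(C_D)\le f(S_{<z})+\sum_{i\in D}g_i,\qquad \sum_{i\in D}g_i\le f(S_D).\tag{1}$$

**Proof.** The strategy $c_i$ of agent $i$ in $C$ is available in period $t$. For $i\in D$, we therefore have $\rho_{c_i}(S_{<z})\le\rho_{c_i}(S_{<i})\le g_i$. The first inequality follows from $f(C_D)\le f(S_{<z})+\sum_{i\in D}\rho_{c_i}(S_{<z})$. For the second, deleting the agents outside $D$ can only increase the gains of those in $D$, and the new gains sum to $f(S_D)$. □

The planar constructions make a move irreversible by splitting it over two periods. First, an agent reaches a group of nodes with the front of its sensing disk. Then a very light node draws it forward until the group lies at the back of the disk.

Fix an integer $K\ge2$ and integers $L_i\ge100d_M$, where

$$d_i=(100K)^i,\qquad \delta_i=5d_i,\qquad AL_i=L_i-8d_i.$$

*Sites* are points of the horizontal axis at mutual distances at least $100d_M$. We identify a site $z$ with its abscissa. The *offset* of a point from $z$ is its abscissa minus $z$. For each index $i$, a site may carry the following nodes on the axis:

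- *Layer $i$* of weight $w$ consists of $K$ nodes of weight $w/K$, at offsets $d_i/K,2d_i/K,\dots,d_i$.
- *Marker $i$* is one node at offset $10d_i$.

For agent $i$, nodes of index at most $i$ are *fine*, and nodes of larger index are *coarse*. The agent *holds* $z$ if $z$ has a fine layer and the agent senses every node of every fine layer of $z$. A holding position is

- an *entry* if its offset is at most $-2d_i$;
- an *exit* if it senses marker $i$ of $z$;
- a *rest* if it lies on the axis at an offset in $[0,d_i]$.

A node is *visible* if the agent can sense it after one move.

**Lemma 2.** *The following statements hold for agent $i$.*

*(a) Among the nodes of sites, it senses either only fine nodes of one site or a single coarse node.*

*(b) From an exit of $z$, every reachable point has offset at most $-2d_i$ from $z+L_i$. Some reachable point senses all nodes at offsets $[0,d_i]$ from $z+L_i$.*

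*(c) From a position holding $z$, every axis point with offset in $[0,5d_i]$ is reachable. The point with offset $5d_i$ senses all fine nodes of $z$.*

*(d) From an entry of $z$, no node with abscissa at least $z+L_i$ is visible. From a point with nonnegative offset from $z$, no node with abscissa at most $z-L_i+d_i$ is visible.*

**Proof.** (a) Fine nodes have offsets in $(0,10d_i]$, and the coarse nodes of a site lie at distinct positive multiples of $100d_i$. Nodes of different sites are at least $90d_M$ apart. The sensing diameter is $10d_i$.

(b) An exit has offset in $[5d_i,6d_i]$ and distance at most $5d_i$ from the axis. This gives the first statement. The axis point $z+L_i-4d_i$ senses the required nodes. It is reachable because $(L_i-9d_i)^2+25d_i^2\le(L_i-8d_i)^2$.

(c) These points are within distance $10d_i\le AL_i$ of the agent. The point with offset $5d_i$ senses the axis at offsets $[0,10d_i]$.

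(d) Visible nodes lie within distance $AL_i+\delta_i=L_i-3d_i$. □

### 3.2. Sequential greedy algorithm

**Theorem 1.** *If Algorithm 2 uses the same order in every period, then*

$$f(S^0)\le\sum_{k=0}^{M-1}\binom rk\,f(S^T).$$

*The bound is tight in the planar model for every $M$ and $T$, with collinear nodes and for every way of breaking ties.*

**Proof.** Let the order be $1,\dots,M$. Put $F_k(S)=f(S_{\{1,\dots,k\}})$, with $F_k=0$ for $k\le0$. For $C$ and $S$ as in Lemma 1, Inequality (1) gives

$$F_k(C)\le F_{k-1}(S)+F_k(S).$$

Time $T$ is reached from time $0$ in $r$ steps of length one or two. By Pascal's rule, $F_M(S^0)\le\sum_{k<M}\binom rkF_{M-k}(S^T)$, and monotonicity proves the bound.

For tightness, we construct a convoy in which each agent takes over part of the nodes of the agent ahead of it. Fix $0<\varepsilon<1$. Define $a_0^\tau=0$, $a_1^r=1$, $a_i^r=\varepsilon$ for $i\ge2$, and

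$$a_i^\tau=a_{i-1}^{\tau+1}+(1-\varepsilon)a_i^{\tau+1}\qquad(i\in A,\ 0\le\tau<r).\tag{2}$$

Let $a_->0$ and $a_+$ be the smallest and largest of the numbers $a_i^\tau$ with $i\in A$. Choose $K>a_+/a_-$ and $0<\mu<\varepsilon a_-/M$.

Put $L_i=L=100d_M$ for all $i$, and place site $m$ at $mL$ for $1\le m\le M+r$. For $i\in A$ and $0\le\tau\le r$, site $i+\tau$ carries marker $i$, of weight $\mu$, and layer $i$. This layer has weight $(1-\varepsilon)a_i^{\tau+1}$ if $\tau<r$, and $a_i^r$ if $\tau=r$. By (2), the layers of index at most $i$ at site $i+\tau$ have total weight $a_i^\tau$. Agent $i$ starts on the axis at offset $5d_i$ from site $i$, which is an exit.

Suppose first that all decay factors are zero. We claim that agent $i$ takes an entry of site $i+\tau$ in period $2\tau-1$, and an exit of that site in period $2\tau$. We use induction over the individual decisions.

Consider agent $i$ in either period. Each earlier agent $k$ holds site $k+\tau$, so no node of site $i+\tau$ has been sensed by an earlier selection. By Lemma 2(b) or (c), agent $i$ can gain at least $a_i^\tau$ there. By Lemma 2(a), its other options are as follows.

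- A coarse node yields at most $\max\{a_+/K,\mu\}<a_-$.
- The fine nodes of site $i+\tau-1$ yield at most $(1-\varepsilon)a_i^\tau+M\mu<a_i^\tau$. Indeed, its layers of index below $i$, if any, are already sensed by agent $i-1$.
- Earlier sites have no visible fine layer nodes, by Lemma 2(d). The markers of such a site yield at most $M\mu<a_-$.
- Later sites are not visible, by Lemma 2(b) or (d).

Thus the agent chooses fine nodes of site $i+\tau$. In the odd period, marker $i$ is not visible, and all other fine nodes can be sensed together. Every maximizer is therefore an entry. In the even period, all fine nodes can be sensed together, so every maximizer is an exit. This proves the claim.

Since $T\in\{2r-1,2r\}$, we obtain

$$f(S^0)\ge\sum_{i\in A}a_i^0,\qquad f(S^T)\le\sum_{i\in A}a_i^r+M^2\mu\le1+2M\varepsilon.$$

As $\varepsilon\to0$, Equation (2) gives $a_i^\tau\to\binom{r-\tau}{i-1}$. The ratio therefore approaches the bound.

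Finally, give all agents a decay factor $\lambda>0$. For a fixed instance, gains at $\lambda=0$ take finitely many values, and all gains converge to them uniformly as $\lambda\to0$. For small $\lambda$, every maximizer is thus also a maximizer at $\lambda=0$. The claim remains true, and the objective values change arbitrarily little. □

### 3.3. Global greedy algorithm

**Theorem 2.** *Algorithm 1 satisfies*

$$f(S^0)\le\min\{M,2^r\}\,f(S^T).$$

*The bound is tight in the planar model for every $M$ and $T$, for every way of breaking ties.*

**Proof.** Lemma 1 gives $f(C)\le2f(S)$, and hence the bound $2^r$. The first strategy selected in a period is worth at least as much as each single strategy of the previous configuration. Thus $\max_{x\in S^t}f(\{x\})$ never decreases. It starts at no less than $f(S^0)/M$, which gives the bound $M$.

For tightness we may assume $2\le M\le2^r$. The case $M=1$ is immediate, and surplus agents can be placed so far away that they sense nothing during $T$ periods. We realize a knockout tournament in which only agent 1 keeps a valuable site.

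*The tournament.* Each agent starts at its own site. In round $\tau=1,\dots,r$, consider each agent $i$ such that $2^\tau$ divides $i-1$ and $i+2^{\tau-1}\le M$. It moves to the site of agent $i+2^{\tau-1}$ and *displaces* that agent.

Every agent $j\ge2$ is displaced exactly once, by an agent of smaller index. Each agent makes its moves in consecutive rounds beginning with round 1, all before it is displaced. The sites visited by agent $i$ form its *route*, whose last site is denoted by $\zeta_i$.

Every site other than $\zeta_1$ is left empty exactly once and is never entered again. Its *owner* is the agent that leaves it empty. The owner of $\zeta_1$ is agent 1. Successive occupants of a site have decreasing indices, so the owner is the smallest of them. In particular, $\zeta_i$ has an owner smaller than $i$ when $i\ge2$.

*Locations.* Put $L_M=100d_M$ and $L_{i-1}=100rL_i$. Place $\zeta_1$ at $0$. Place every other site, with owner $i$, at distance $L_i$ to the left of the next site on the route of $i$.

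By induction backward along the moves, a site with owner $i$ is a multiple of $L_i$. For $i\ge2$, the site $\zeta_i$ is therefore a multiple of $L_{i-1}$, and the sites owned by $i$ have the form $\zeta_i-hL_i$ with $1\le h\le r$. These are not multiples of $L_{i-1}$. Hence all sites are distinct multiples of $L_M$.

*Nodes and decay factors.* Fix $0<\varepsilon<1/M$, put $\mu_i=\varepsilon3^{-i}$, and choose $K$ with $2/K<\mu_M$. Write $\eta_i=\lambda_i\delta_i$. Set $\lambda_{i+1}=40\eta_i$, with $\lambda_1>0$ so small that $8\eta_M<1/K$.

The $k$th site $z$ from the left carries one layer, whose index is its owner $o$ and whose weight is $W_z=1+k\varepsilon\le2$. Unless $z=\zeta_1$, it also carries marker $o$, of weight $6\eta_o$.

Each agent $i\ge2$ has two further nodes, called its *lures*. They lie at $(\zeta_i,\frac34L_i)$ and $(\zeta_i,\frac32L_i)$ and have weights $\mu_i$ and $2\mu_i$, respectively. Their heights show that a sensing disk containing a lure contains no other node.

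*Gains at a site.* Let $z$ be on the route of $i$, with owner $o\le i$, and suppose that no earlier selection in the period senses its nodes. Then

$$\text{holding } z\text{ yields at least }W_ze^{-\eta_i}\ge W_z-2\eta_i,\tag{3}$$

$$\text{the nodes of } z\text{ yield at most }W_z-\lambda_i/4+6\eta_o.\tag{4}$$

For (4), at least half of the layer nodes are at distance at least $1$ from any given point, and $1-e^{-\lambda_i}\ge\lambda_i/2$. We record four consequences.

(i) A position that does not hold $z$ gains at most $W_z-1/K+6\eta_M$ from it. An earlier site of the route yields at most $W_z-\varepsilon+6\eta_M$. Both amounts are below the bound in (3), as is the weight of any lure or coarse node.

(ii) If $z\ne\zeta_i$, then $i$ owns $z$. The axis point at offset $5d_i$ yields at least $(W_z+6\eta_i)e^{-\eta_i}>W_z$. When this point is reachable, every best holding position is an exit.

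(iii) If $z=\zeta_i$, all nodes of $z$ have offsets in $[0,d_i]$. Projecting an outside point onto this segment strictly reduces its distance to each of them. If the agent already holds $z$, Lemma 2(c) shows that every best holding position is a rest.

(iv) Suppose that $i$ displaces $j$ at $z$. Since $\lambda_j\ge40\eta_i$, Inequality (4) bounds the gain of $j$ at $z$ by $W_z-4\eta_i$. This is below the gain of $i$ in (3). Once $i$ holds $z$, the remaining gain there is at most $2\eta_i+6\eta_i<\mu_M$.

*The execution.* An agent starts on the axis at offset $5d_i$ from its site if it moves in round 1, and at offset $0$ otherwise. We claim that Algorithm 1 follows this schedule:

- An agent that moves in round $\tau$ takes an entry of its new site in period $2\tau-1$. In period $2\tau$ it takes an exit if it will move again, and a rest otherwise.
- An agent with no moves left takes rests at its site until it is displaced.
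- An agent displaced in round $\tau$ stands on its first lure in period $2\tau-1$, and on its second lure from period $2\tau$ onward.

Assume that all selections so far follow the schedule. Agent $i\ge2$ is then within $(r+2)L_i$ of $\zeta_i$. Other sites with smaller owners are at least $100rL_i$ from $\zeta_i$, and lures of smaller agents have height at least $75L_i$. Thus every agent's visible fine nodes belong to its own route, and no lure of a smaller agent is visible.

Suppose that the next agent selected is not displaced in the current or an earlier round. No other scheduled strategy senses its scheduled site. By Lemma 2(b)–(d), it can hold that site and sees no later site of its route. Statements (i)–(iii) and Lemma 2(b) force the scheduled type of position.

Next consider an agent $j$ displaced by $i$ in the current round. It is at a rest or on its first lure, so its offset from $\zeta_j$ is nonnegative. By Lemma 2(d), it sees no layer of an earlier site of its route. By (iv), it cannot be selected before $i$.

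After $i$ is selected, every option of $j$ other than its own lures yields less than $\mu_j$. These options are the remainder at $\zeta_j$, a marker, a coarse node, or a lure of weight at most $2\mu_j/3$. From a rest, the first lure is reachable and the second is not visible. From the first lure, the second is reachable. As $\lambda_j>0$, the agent moves exactly onto the scheduled lure.

From the second lure, no node of the axis is visible, and the agent stays there. This proves the claim.

After period $2r-1$, every agent except agent 1 stands on a lure. Hence $f(S^0)\ge M(1-\varepsilon)$ and $f(S^T)\le1+(M+1)\varepsilon$. Letting $\varepsilon\to0$ completes the proof. □

All nodes, initial locations and comparison points in these two constructions have integer coordinates. Both tightness results therefore also hold when locations are restricted to integer points, as in the experiments of Lee et al. (2021).

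### 3.4. Changing and random orders

The factor in Theorem 1 counts the binary words of length $r$ with fewer than $M$ ones. Let $N(M,r)$ count those with no $M$ *consecutive* ones. This is an $M$-step Fibonacci number.

**Theorem 3.** *If Algorithm 2 may use a different order in each period, then $f(S^0)\le N(M,r)f(S^T)$. The bound is tight in the general model for every $M$ and $T$, even for weighted coverage functions.*

**Proof.** Let $H_k(S)=\max_{|D|=k}f(S_D)$. In Lemma 1 we have $f(S_{<z})+g_z\le f(S)$, and the gains of $D\setminus\{z\}$ sum to at most $f(S_{D\setminus\{z\}})$. Hence

$$H_k(C)\le H_M(S)+H_{k-1}(S).$$

Define $n_0(q)=0$ and, for $1\le k\le M$,

$$n_k(0)=1,\qquad n_k(q+1)=n_M(q)+n_{k-1}(q).\tag{5}$$

Induction gives $f(S^0)\le n_M(r)f(S^T)$. Splitting on the first letter shows that $n_k(q)$ counts the words of length $q$ that have no $M$ consecutive ones and begin with fewer than $k$ ones. Thus $n_M(r)=N(M,r)$.

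For tightness, we define assignments $C^r,\dots,C^0$ of pairwise disjoint sets of unit-weight points to the agents. In $C^r$, one agent has one point and the others have none. Given $C^\tau$, let $v_\tau$ be an agent with a smallest set. In $C^{\tau-1}$, agent $v_\tau$ receives the union of all sets of $C^\tau$. Every other agent receives new points, as many as it has in $C^\tau$. The sums of the $k$ largest set sizes obey (5), so $C^0$ has $N(M,r)$ points.

The strategies of agent $i$ form a path $x_i^0,\dots,x_i^{2r}$, and the agent starts at $x_i^0$. Strategy $x_i^t$ covers its set in $C^{\lceil t/2\rceil}$ and a private point of weight $\varepsilon t$. In periods $2\tau-1$ and $2\tau$, agent $v_\tau$ decides last.

If all earlier agents have advanced, all options of the current agent have the same gain apart from their private points. It therefore advances too. The loss tends to $N(M,r)$ as $\varepsilon\to0$. □

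For $M\ge r$, the factors in Theorems 1 and 3 coincide, so Theorem 3 is also tight in the plane. We do not know whether it is tight in the plane for $2\le M<r$.

Lee et al. (2021) choose the order at random. Redrawing it in each period still permits an unbounded and permanent loss.

**Corollary 1.** *For every integer $r\ge1$ there is a planar instance with two agents with the following property. Under independent uniformly random orders, Algorithm 2 satisfies $f(S^t)\le f(S^0)/r$ at all times from a random time of mean $6r$ onward.*

**Proof.** Take the instance of Theorem 1 with $M=2$. Choose $\varepsilon$ so small that $a_2^{\tau-1}>a_2^\tau+2\mu$ for $1\le\tau\le r$. As before, it suffices to analyze zero decay.

Let $Q_\tau$ be the state in which the agents are at exits of sites $1+\tau$ and $2+\tau$. Let $Q'_\tau$ be the state in which they have just reached entries of these sites from $Q_{\tau-1}$. The order $(1,2)$ takes $Q_{\tau-1}$ to $Q'_\tau$, and $Q'_\tau$ to $Q_\tau$.

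Now apply the order $(2,1)$ in $Q_{\tau-1}$ or $Q'_\tau$. Both agents can reach their most recent exits. Agent 2 takes an exit of site $1+\tau$, since $a_2^{\tau-1}>a_2^\tau+2\mu$. It senses all nodes there, so agent 1 takes an exit of site $\tau$. The resulting state is $Q_{\tau-1}$.

Each advance thus requires two consecutive orders $(1,2)$, which takes six periods on average. In $Q_r$, neither agent sees a fine layer of another site, so this state persists under both orders. The loss in $Q_r$ tends to $r+1$ as $\varepsilon\to0$. □

### 3.5. Identical sensors

In the convoy, an agent can displace its neighbor but cannot replace it, because its sensor is smaller. Identical sensors with sufficient mobility remove this difficulty.

**Theorem 4.** *Suppose that all agents have the same $\delta$ and $\lambda$, and that $2\delta\le AL_i\le AL$ for every $i$. Then Algorithm 1, and Algorithm 2 with any orders, satisfy*

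$$f(S^0)\le8\pi e^{\lambda\delta}\,(1+T\cdot AL/\delta)^2\,f(S^T).$$

**Proof.** Let $v(l)$ be the value of a single agent at $l$. Let $f_{l,R}$ be the part of $f$ contributed by the nodes within distance $R$ of $l$.

Suppose that agent $i$ can reach $l$ in period $t$. Let $P$ consist of the selections made before it, and let $s_i$ be its choice, which is within $2AL$ of $l$. Then

$$v(l)\le f_{l,\delta}(P)+\rho_{(i,l)}(P)\le f_{l,\delta}(P)+\rho_{s_i}(P)\le f_{l,\,2AL+\delta}(S^t).\tag{6}$$

Moreover, some location $l'$ with $v(l')\ge v(l)$ and $\|l'-l\|\le2AL$ is reachable by an agent in period $t+1$. Indeed, if a member of $P$ senses a node within $\delta$ of $l$, that agent is within $2\delta$ of $l$, and we take $l'=l$. Otherwise $\rho_{(i,l)}(P)=v(l)$, and we take the location of $s_i$.

Partition the plane into squares of diagonal $\delta$. In each square $Q$ containing a node sensed in $S^0$, choose such a node $o_Q$. Its location is reachable in period 1. Applying the preceding paragraph $T-1$ times and then (6), we obtain

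$$e^{-\lambda\delta}\sum_{j:\,o_j\in Q}E_j\le v(o_Q)\le f_{o_Q,\,2T\cdot AL+\delta}(S^T).$$

Sum over these squares. The left sides sum to at least $e^{-\lambda\delta}f(S^0)$. A node is counted on the right only for squares contained in the disk of radius $2T\cdot AL+2\delta$ around it. Each square has area $\delta^2/2$, so there are at most $8\pi(1+T\cdot AL/\delta)^2$ of them. □

## 4. A one-pass algorithm without loss

If the team can wait for a complete plan, it can compare that plan with its current configuration and keep the better one. This is impossible in the online use of Algorithm 2 described by Lee et al. (2021), where each decision is irrevocable.

Consider one period, with current configuration $C=\{c_1,\dots,c_M\}$. A *one-pass rule* chooses $s_1,\dots,s_M$ in order. When it chooses $s_i$, it knows the nodes, all current locations and sensors, and $AL_1,\dots,AL_i$, but no later allowable distance. The rule is *safe* if its output $S$ always satisfies $f(S)\ge f(C)$. Let $\varphi=(1+\sqrt5)/2$.

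**Algorithm 3.** For $i=1,\dots,M$:

1. Put $P_i=\{s_1,\dots,s_{i-1},c_{i+1},\dots,c_M\}$.
2. Find an available strategy $x$ of agent $i$ that maximizes $\rho_x(P_i)$.
3. If $\rho_x(P_i)>\varphi\,\rho_{c_i}(P_i)$, set $s_i=x$. Otherwise set $s_i=c_i$.

Like Algorithm 2, this rule performs one maximization for each agent.

**Theorem 5.** *Algorithm 3 is safe and has approximation ratio $\varphi^{-2}=(3-\sqrt5)/2$ for every normalized monotone submodular objective. No deterministic safe one-pass rule has a larger ratio, even in the planar model with four identical sensors and unlimited computation.*

**Proof.** Each move increases the value of the current configuration, so the rule is safe. Put $h_i=\rho_{s_i}(P_i)$. Since $P_i$ contains $s_1,\dots,s_{i-1}$, submodularity gives $\sum_ih_i\le f(S)$.

Let $D$ be the set of agents that move. Add their old strategies to $S$ in decreasing order of index. When $c_i$ is added, the set already contains $P_i$. Thus

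$$f(S\cup C)\le f(S)+\sum_{i\in D}\rho_{c_i}(P_i)\le f(S)+\frac1\varphi\sum_{i\in D}h_i.$$

Let $O=\{x_1^*,\dots,x_M^*\}$ be optimal for the period. The gain $\rho_{x_i^*}(S\cup C)\le\rho_{x_i^*}(P_i)$ is at most $h_i$ for $i\in D$, and at most $\varphi h_i$ otherwise. Using $1+1/\varphi=\varphi$, we obtain

$$f(O)\le f(S\cup C)+\sum_i\rho_{x_i^*}(S\cup C)\le f(S)+\varphi\sum_ih_i\le\varphi^2f(S).$$

For optimality, place nodes on a line at $3,0,10,-10$, with respective weights $\varepsilon,1,\varphi,\varphi$. Agents $1,2,3,4$ start at $3,0,12,-12$. They have sensing radius $1$ and a common decay factor, so no agent can sense two nodes. Let $AL_1=3$.

It is possible that $AL_2=AL_3=AL_4=1/2$, in which case the later agents can sense only the node at $0$. Since $f(C)=1+\varepsilon$, safety forces agent 1 to keep sensing the node at $3$. Now reveal $AL_2=10$.

If agent 2 senses neither $10$ nor $-10$, set $AL_3=AL_4=1/2$. Then $f(S)\le1+\varepsilon$, whereas placing agents 1 and 2 at $0$ and $10$ gives $1+\varphi=\varphi^2$.

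If agent 2 senses $10$, set $AL_3=2$ and $AL_4=1/2$. Then $f(S)\le\varphi+\varepsilon$, whereas placing agents $1,2,3$ at $0,-10,10$ gives $1+2\varphi=\varphi^3$. If it senses $-10$, exchange the roles of agents 3 and 4.

In every case the ratio is at most $\varphi^{-2}+\varepsilon$. □

## 5. Conclusions

We determined how much the two greedy algorithms for mobile sensing can lose when they are repeated in a fixed environment. Their worst-case ratios agree for one period, but their long-run guarantees differ sharply. The global algorithm always keeps a $1/M$ share of the initial value. The sequential algorithm can keep an arbitrarily small share, even with two agents and freshly randomized orders. These are worst-case results and do not conflict with the good one-period performance observed on random instances. A deterministic one-pass rule can avoid all loss, and the best approximation ratio it can then guarantee is $(3-\sqrt5)/2$.

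Three questions remain open: the exact planar loss under changing orders, the correct order of growth in Theorem 4, and whether randomization improves the ratio of safe one-pass rules.

## References

Chakrabarti, A., Kale, S., 2015. Submodular maximization meets streaming: matchings, matroids, and more. Mathematical Programming 154, 225–247.

Conforti, M., Cornuéjols, G., 1984. Submodular set functions, matroids and the greedy algorithm: tight worst-case bounds and some generalizations of the Rado-Edmonds theorem. Discrete Applied Mathematics 7 (3), 251–274.

Dütting, P., Fusco, F., Lattanzi, S., Norouzi-Fard, A., Zadimoghaddam, M., 2024. Consistent submodular maximization. arXiv:2405.19977.

Fisher, M.L., Nemhauser, G.L., Wolsey, L.A., 1978. An analysis of approximations for maximizing submodular set functions-II. In: Polyhedral Combinatorics. Springer, pp. 73–87.

Konda, R., Chandan, R., Grimsman, D., Marden, J.R., 2024. Best response sequences and tradeoffs in submodular resource allocation games. arXiv:2406.17791.

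Lee, J., Kim, G., Moon, I., 2021. A mobile multi-agent sensing problem with submodular functions under a partition matroid. Computers & Operations Research 132, 105265.

Mirrokni, V.S., Vetta, A., 2004. Convergence issues in competitive games. In: Approximation, Randomization, and Combinatorial Optimization. Springer, pp. 183–194.

Rezazadeh, N., Kia, S.S., 2019. A sub-modular receding horizon solution for mobile multi-agent persistent monitoring. arXiv:1908.04425.

Zivan, R., et al., 2015. Distributed constraint optimization for teams of mobile sensing agents. Autonomous Agents and Multi-Agent Systems 29 (3), 495–536.
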